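# UNIVERSAL BASE KERNELS FOR DEEP ENSEMBLE KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep kernel applies a "base kernel" to the outputs of a neural network. Deep ensemble kernel learning (DEKL) is known to approximate every continuous kernel when the base kernel is linear, and its authors asked which other base kernels have this property. In this work, we answer the question for every family of base kernels that reads the learners through a fixed number of unconstrained matrix and vector hyperparameters. The dependence on these and on any further hyperparameters may be arbitrarily nonlinear. Such a family is universal if and only if its Gaussian process can be made to nearly sum to zero on three exchangeable latent points, and to fade linearly along a path from one of them. The same criterion determines the worst-case approximation error, over all input dimensions, up to a factor depending only on the number of matrices. It follows that the dot product kernel on a ball of one fixed dimension is a complete test of universality. When the amplitude may depend on the input, the criterion reduces to a single correlation being $-1/2$.

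## 1 INTRODUCTION

A Gaussian process (GP) can only express the dependencies that its kernel allows, which is the main reason to learn the kernel from data. Deep kernel learning (DKL) does so by composing a trainable feature network with a base kernel, usually a radial basis function (RBF), spectral mixture or additive kernel (Wilson et al., 2016a;b). The network can approximate any continuous map, but the base kernel still restricts which covariances can be produced.

For the linear base kernel, there is no restriction. Theorem 1 of the DEKL paper (Anonymous, n.d.) states that the kernels $\sum_{i,j}v_{ij}\sigma(\beta_i(x_1))\sigma(\beta_j(x_2))$, with $\beta_i$ affine and $V=(v_{ij})$ positive semidefinite, are uniformly dense among the continuous kernels on any compact domain. Universality of inner products of networks was proved earlier by Okuno et al. (2018), and Okuno et al. (2019) extended it to conditionally positive definite similarities. Altabaa & Lafferty (2024) added bounds on the number of neurons. The recent GP models of Zhu et al. (2025) and Stephenson (2026) rest on the same principle. All of these results concern an inner product at the output. In another direction, Sun et al. (2018) approximate stationary kernels by growing sums and products of primitive kernels.

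Much less is known about nonlinear base kernels. Remark 2 of the DEKL paper shows that a universal base kernel can have neither an upper nor a lower bound, and that paper leaves the classification of universal base kernels open. We know of no earlier condition that is both necessary and sufficient.

In this work, we give such a condition for all base kernels with a fixed number of unconstrained matrix and vector hyperparameters. The class includes radial, dot product and infinite-width network kernels, every kernel on a latent space of fixed dimension, and every fixed expression in sums and products of these. The DEKL theorem is the case of one matrix and a linear kernel. Our theorem also bounds the error from both sides when universality fails.

The main difficulty is necessity, because a feature network need not respect any symmetry of the base kernel. We use a Borsuk–Ulam theorem for products of spheres (Fadell & Husseini, 1988; Ramos, 1996) to find inputs on which it does. The idea of extracting symmetry by topology is familiar from Knaster's problem and Dvoretzky's theorem (Milman, 1988). We then prove a rank inequality in the tensor expansion of Kirillov (1973) and Olshanski (1978), which generalizes that of Schoenberg (1942).

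## 2 UNIVERSAL BASE KERNELS

Throughout, a kernel is real, continuous, symmetric and positive semidefinite. The activation $\sigma$ is continuous and not a polynomial. The learners are single neurons, collected in $\Phi(x)=(\sigma(\beta_i(x)))_{i=1}^H$. In place of $u^\top Vv$, consider a base kernel

$$K_{\rm base}(u,v)=F\Big((u^\top V_ju,\ u^\top V_jv,\ v^\top V_jv)_{j\le k},\ (w_l^\top u,\ w_l^\top v)_{l\le p}\Big).\tag{1}$$

Here $F$ is any continuous function that gives a kernel for every $H$, all positive semidefinite $V_j$ and all vectors $w_l$. If $V_j=U_j^\top U_j$, then Eq. 1 depends on $u$ only through $k$ vectors $U_ju$ and $p$ scalars $w_l^\top u$. This suggests a slightly more general definition.

Let $\mathcal Z=(\ell^2)^k\times\mathbb R^p$. We write its points as $z=(\Theta,a)$, where $\Theta$ is a matrix with $k$ columns in $\ell^2$. A linear isometry $R$ of $\ell^2$ acts by $Rz=(R\Theta,a)$. A *base kernel of type $(k,p)$* is a kernel $K$ on $\mathcal Z$ such that $K(Rz,Rz')=K(z,z')$ for all orthogonal $R$. Equivalently, $K(z,z')$ depends only on $a$, $a'$ and the inner products among the columns of $\Theta$ and $\Theta'$.

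A *family* $\mathcal K$ is any nonempty set of base kernels of one type. Its members correspond to the values of the remaining hyperparameters. Its *DEKL kernels* are

$$K\big(L\Phi(x_1),L\Phi(x_2)\big),\qquad K\in\mathcal K,\quad L:\mathbb R^H\to\mathcal Z\ \text{linear},\tag{2}$$

with $H$ and the $\beta_i$ arbitrary. For a kernel $\kappa$ on a compact set $\mathcal X\subset\mathbb R^D$, let $\operatorname{err}(\kappa)$ be its uniform distance from the DEKL kernels. The family is *universal* if $\operatorname{err}(\kappa)=0$ for all $D$, $\mathcal X$ and $\kappa$. Its worst-case error at variance $\lambda>0$ is

$$\Delta(\lambda)=\sup\big\{\operatorname{err}(\kappa):\ D,\mathcal X,\kappa\text{ arbitrary},\ \max_x\kappa(x,x)\le\lambda\big\}.$$

Three points $(\Theta_i,a)$ with the same $a$ form an *exchangeable triple* if there are matrices $G,C$ with $\Theta_i^\top\Theta_i=G$ for all $i$ and $\Theta_i^\top\Theta_j=C$ for all $i\ne j$. Such a triple exists exactly when $C$ is symmetric and $-G/2\preceq C\preceq G$, since this is when the block Gram matrix is positive semidefinite. Define the *defect*

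$$\delta_K(z)=\inf\big\{K(z,z)+2K(z,z'):\ (z,z',z'')\text{ is exchangeable}\big\}.\tag{3}$$

This is a minimization over one $k\times k$ matrix $C$. For $f\sim\mathcal{GP}(0,K)$, the quantity minimized is one third of the variance of $f(z)+f(z')+f(z'')$, so it is nonnegative.

**Theorem 1** (Universal base kernel theorem). *Let $\mathcal K$ be a family of type $(k,p)$, and set $D_0=p+2k^3+k^2+k+1$. The following are equivalent.*

1. *$\mathcal K$ is universal.*
2. *For every $\lambda>0$, the kernel $\lambda x_1^\top x_2$ on the closed unit ball of $\mathbb R^{D_0}$ is a uniform limit of DEKL kernels.*
3. *For all $\lambda,\epsilon>0$, there are $K\in\mathcal K$ and a continuous path $(z_t)_{0\le t\le1}$ in $\mathcal Z$ such that*

$$\delta_K(z_1)\le\epsilon\qquad\text{and}\qquad |K(z_s,z_t)-\lambda st|\le\epsilon\quad\text{for all }s,t\in[0,1].\tag{4}$$

*More precisely, let $e(\lambda)$ be the error for the kernel in item 2, and let $\eta(\lambda)$ be the infimum of the $\epsilon$ for which Eq. 4 can be satisfied. Then*

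$$\frac{\eta(\lambda)}{15(k+1)^2}\ \le\ e(\lambda)\ \le\ \Delta(\lambda)\ \le\ 21\,\eta(\lambda).\tag{5}$$

We prove the theorem in Appendix A. Item 3 involves no network, input domain or target kernel, and the constants in Eq. 5 do not depend on $p$ or $\sigma$. The lower bound holds for every continuous feature map, so deeper learners cannot overcome it.

For the linear kernel, take $z_t=\sqrt\lambda\,t\,u$ with $\|u\|=1$, and $C=-\lambda/2$. Then $\eta(\lambda)=0$, and we recover the DEKL theorem.

### 2.1 Learned amplitudes

The path in Eq. 4 allows the variance to change with the input. This can also be arranged directly. The *gated* version of $\mathcal K$ consists of the kernels $bb'K(z,z')$, where $b$ is one more scalar feature. It has type $(k,p+1)$. Define

$$\rho(\mathcal K)=\inf\Big\{\frac{K(z,z')}{K(z,z)}:\ K\in\mathcal K,\ (z,z',z'')\text{ exchangeable},\ K(z,z)>0\Big\}\in[-\tfrac12,1],$$

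with $\rho=1$ if $\mathcal K=\{0\}$.

**Corollary 2.** *The gated version of $\mathcal K$ is universal if and only if $\rho(\mathcal K)=-1/2$. Its worst-case error satisfies*

$$\frac{(1+2\rho)\lambda}{60(k+1)^2}\le\Delta(\lambda)\le21(1+2\rho)\lambda.$$

*The lower bound also holds without the gate.*

Expressive kernels are often assembled from simpler ones by sums and products (Duvenaud et al., 2013). At fixed type, this does not remove the obstruction.

**Corollary 3.** *Let $\mathcal K_1,\dots,\mathcal K_r$ be families of type $(k,p)$, none of which is universal after gating. Then the family of all polynomials in their members with nonnegative coefficients is not universal, even after gating.*

Families of different types can be combined by concatenating their latent spaces, which changes no value of $\rho$. Both corollaries are proved in Appendix B.

### 2.2 The test dimension

The dimension in item 2 of Theorem 1 has to grow with the type.

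**Proposition 4.** *Let $q=p+k(k+1)/2\ge1$. There is a single base kernel of type $(k,p)$ whose DEKL kernels approximate every kernel on every compact subset of $\mathbb R^q$, but have error at least $1$ for $x_1^\top x_2$ on the unit ball of $\mathbb R^{q+1}$. For type $(1,0)$, Theorem 1 holds with $D_0=2$.*

The smallest valid test dimension is therefore $p+1$ when $k=0$, and $2$ for base kernels with one matrix $V$ and no vectors. In general it is $p$ plus a term between $k(k+1)/2+1$ and $2k^3+k^2+k+1$. See Appendix C for the proof.

### 2.3 Additive base kernels

A common construction of unbounded type gives each group of learners its own kernel and adds the results (Wilson et al., 2016a). This case also has an exact answer, proved in Appendix D.

**Proposition 5.** *Let $\mathcal A$ be any nonempty set of kernels on Euclidean spaces. Consider the finite sums $\sum_jc_jK_j(g_j(x_1),g_j(x_2))$ with $c_j\ge0$, $K_j\in\mathcal A$ and shallow networks $g_j$ of arbitrary width. They are universal if and only if, for every $n\ge1$, the matrix $(ij)_{-n\le i,j\le n}$ is a limit of matrices $(cK(u_i,u_j))_{i,j}$ with $c\ge0$, $K\in\mathcal A$ and arbitrary points $u_i$.*

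## 3 EXAMPLES

### 3.1 Stationary and compositional kernels

Nonnegative kernels have $\rho\ge0$. These include the RBF, Matérn and rational quadratic kernels and the arc-cosine kernels of Cho & Saul (2009). Kernels of type $(0,p)$, such as periodic and cosine kernels on scalar features, have $\rho=1$.

Every translation-invariant base kernel also has $\rho\ge0$. Given a triple with matrices $G,C$, choose $\Theta_1,\Theta_2,\dots$ with mutually orthogonal ranges and $\Theta_i^\top\Theta_i=G-C$. Their differences have Gram matrix $2(G-C)$, as in the triple. Thus infinitely many points have the triple's pairwise correlation, which forces it to be nonnegative.

By Corollary 3, no fixed expression in these kernels is universal. Their gated versions are typically unbounded in both directions, so the boundedness test of the DEKL paper does not detect the failure.

### 3.2 Dot product kernels

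Let $h(t)=\sum_nh_nt^n$ be a nonzero entire function with all $h_n\ge0$. Consider $c\,h(u^\top Vv)$ with a learned constant $c>0$. For $r\in[-\frac12,1]$, we have $1+2r\ge0$, and $1+2r^n\ge\frac34$ whenever $n\neq1$. Hence

$$\delta_K(z)\ge\tfrac34\,c\,\big(h(G)-h_1G\big),\qquad G=\|z\|^2.\tag{6}$$

*This family is universal if and only if $h_1>0$ and either $h_0=0$ or $h$ is affine.* In these two cases, $h(\tau t)/(\tau h_1)\to t$ locally uniformly as $\tau\to0$ or $\tau\to\infty$, respectively, so Eq. 4 can be met. In every other case, $h_1G/h(G)$ is bounded away from $1$, and Eq. 6 gives $\rho>-\frac12$.

Thus $\sinh t$ is universal, while $e^t$, $t^3$ and $(1+t)^3$ are not. With several vector features, a linear term is unnecessary. The kernel $\det(\Theta^\top\Theta')$ satisfies Eq. 4 with $\epsilon=0$: take $\Theta_t=(\sqrt\lambda\,te_1,e_2,\dots,e_k)$ and $C=\operatorname{diag}(-\lambda/2,1,\dots,1)$.

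### 3.3 The role of the path

Let $b(r)=r\sin(\pi(r+1/r))$ with $b(0)=0$, and consider the family of type $(1,0)$

$$K(z,z')=c\big(\langle z,z'\rangle+b(\|z\|)\,b(\|z'\|)\big),\qquad c>0.$$

It approximates every Gram matrix on every finite dataset. To see this, scale the feature vectors by a large $T$, move each a bounded distance to a radius where $b=0$, and set $c=T^{-2}$. Moreover, $\delta_K(z)=3c\,b(\|z\|)^2$, so $\rho=-\frac12$.

Nevertheless, the family is not universal. Suppose Eq. 4 holds with $\lambda=1$ and small $\epsilon$, and put $r_t=\|z_t\|$. Then $cr_0^2\le\epsilon$, $c\,b(r_1)^2\le\epsilon/3$ and $cr_1^2=1+O(\epsilon)$. Also,

$$c\big(b(r_t)-t\,b(r_1)\big)^2\le K(z_t,z_t)-2tK(z_t,z_1)+t^2K(z_1,z_1)\le4\epsilon,$$

so $c\,b(r_t)^2=O(\epsilon)$ along the path. But the path visits every radius in $[r_1/10,r_1]$, where $r+1/r$ varies by more than $1$. At one such radius $|b(r)|=r$, a contradiction.

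## 4 CONCLUSION

We have extended the universal kernel approximation theorem from the linear base kernel to a necessary and sufficient condition for every family of fixed type, with two-sided error bounds. The condition separates two abilities of a base kernel: cancellation on an exchangeable triple, and a continuous change of variance without loss of correlation.

Parts of the original question lie outside our results. We have not treated constraints on the matrices $V_j$ for single-neuron learners, although our conditions remain necessary under any such constraint. Among families of unbounded type, we have classified only the additive ones. We also do not know the exact test dimension in general, or whether the factor $(k+1)^2$ in Eq. 5 can be removed.

## REFERENCES

Awni Altabaa and John Lafferty. Approximation of relation functions and attention mechanisms. *arXiv:2402.08856*, 2024.

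Anonymous. Deep ensemble kernel learning. Manuscript under double-blind review, n.d.

Youngmin Cho and Lawrence Saul. Kernel methods for deep learning. In *Advances in Neural Information Processing Systems*, 2009.

David Duvenaud, James Lloyd, Roger Grosse, Joshua Tenenbaum, and Zoubin Ghahramani. Structure discovery in nonparametric regression through compositional kernel search. In *International Conference on Machine Learning*, 2013.

Edward Fadell and Sufian Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8:73–85, 1988.

Alexandre Kirillov. Representations of the infinite-dimensional unitary group. *Doklady Akademii Nauk SSSR*, 212:288–290, 1973.

Moshe Leshno, Vladimir Lin, Allan Pinkus, and Shimon Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

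Vitaly Maiorov and Allan Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91, 1999.

Vitali Milman. A few observations on the connections between local theory and some other fields. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317. Springer, 1988.

Karl-Hermann Neeb. Unitary representations of unitary groups. In *Developments and Retrospectives in Lie Theory*. Springer, 2014.

Akifumi Okuno, Tetsuya Hada, and Hidetoshi Shimodaira. A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. In *International Conference on Machine Learning*, 2018.

Akifumi Okuno, Geewook Kim, and Hidetoshi Shimodaira. Graph embedding with shifted inner product similarity and its improved approximation capability. In *Artificial Intelligence and Statistics*, 2019.

Grigori Olshanski. Unitary representations of the infinite-dimensional classical groups $U(p,\infty)$, $SO_0(p,\infty)$, $Sp(p,\infty)$ and the corresponding motion groups. *Functional Analysis and Its Applications*, 12, 1978.

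Edgar Ramos. Equipartition of mass distributions by hyperplanes. *Discrete & Computational Geometry*, 15:147–167, 1996.

Isaac Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9:96–108, 1942.

Anthony Stephenson. Scalable Gaussian process inference via neural feature maps. *arXiv:2605.10285*, 2026.

Shengyang Sun, Guodong Zhang, Chaoqi Wang, Wenyuan Zeng, Jiaman Li, and Roger Grosse. Differentiable compositional kernel learning for Gaussian processes. In *International Conference on Machine Learning*, 2018.

Andrew Wilson, Zhiting Hu, Ruslan Salakhutdinov, and Eric Xing. Stochastic variational deep kernel learning. In *Advances in Neural Information Processing Systems*, 2016a.

Andrew Wilson, Zhiting Hu, Ruslan Salakhutdinov, and Eric Xing. Deep kernel learning. In *Artificial Intelligence and Statistics*, 2016b.

Yunqin Zhu, Henry Shaowu Yuchi, and Yao Xie. Scalable deep basis kernel Gaussian processes. *arXiv:2505.18526*, 2025.

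## A PROOF OF THE UNIVERSAL BASE KERNEL THEOREM

The equivalences follow from Eq. 5, whose middle inequality is immediate. Dividing all kernels by $\lambda$, we may assume $\lambda=1$.

In computing errors, we may replace $L\Phi$ in Eq. 2 by an arbitrary continuous map $g:\mathcal X\to\mathcal Z$. Indeed, the projections of $g$ onto finitely many coordinates converge uniformly to $g$, because $g(\mathcal X)$ is compact. Each coordinate is a uniform limit of linear combinations of neurons (Leshno et al., 1993), and we pool these neurons in $\Phi$. By continuity of $K$ and compactness, the resulting kernels converge uniformly to $K(g(x_1),g(x_2))$.

### A.1 Tensor features

We use the following result (Kirillov, 1973; Olshanski, 1978; see Neeb, 2014, for an exposition).

**Kirillov–Olshanski theorem.** *Give the orthogonal group of real $\ell^2$ the strong operator topology. Each of its continuous unitary representations is a direct sum of irreducible ones, and each of these is a subrepresentation of a tensor power $(\ell^2\otimes\mathbb C)^{\otimes n}$ with $n\ge0$.*

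Given real Hilbert spaces $M_n$, a closed subspace $E\subset\ell^2$ and a contraction $T$ of $\ell^2$, write

$$\mathfrak F(E)=\bigoplus_{n\ge0}E^{\otimes n}\otimes M_n,\qquad \Gamma(T)=\bigoplus_{n\ge0}T^{\otimes n}\otimes I.$$

Let $P_E$ denote the orthogonal projection onto $E$.

**Lemma 6.** *For each base kernel $K$, there are spaces $M_n$ and a map $\psi:\mathcal Z\to\mathfrak F(\ell^2)$ with $K(z,z')=\langle\psi(z),\psi(z')\rangle$ such that*

$$\psi(\Theta,a)\in\mathfrak F(\operatorname{range}\Theta),\qquad \psi(Jz)=\Gamma(J)\psi(z)\ \text{ for every linear isometry }J.$$

*Proof.* The rule $K(\cdot,z)\mapsto K(\cdot,Rz)$ defines an orthogonal representation on the reproducing kernel Hilbert space of $K$. It is continuous because $K$ is. Complexify it, apply the theorem above, and regard the resulting tensor spaces as real spaces, absorbing the factor $\mathbb C$ into $M_n$. The image $\psi(z)$ of $K(\cdot,z)$ has the required inner products and satisfies $\psi(Rz)=\Gamma(R)\psi(z)$ for orthogonal $R$.

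Let $E=\operatorname{range}\Theta$, and let $R$ be the identity on $E$ and a bilateral shift on $E^\perp$. Then $R^j\to P_E$ weakly, so $\Gamma(R^j)\to\Gamma(P_E)$ weakly. Since $R^jz=z$, we get $\psi(z)=\Gamma(P_E)\psi(z)\in\mathfrak F(E)$. Finally, any isometry $J$ agrees on the finite-dimensional space $E$ with an orthogonal operator, which gives the last claim. □

Fix a finite-dimensional subspace $\mathcal W\subset\ell^2$, and split each tensor factor as $\mathcal W^\perp\oplus\mathcal W$. This divides $\mathfrak F(\ell^2)$ into orthogonal *blocks*, indexed by $n$ and by the set of factors that lie in $\mathcal W$. Let $\Pi_d$ project onto the sum of the blocks with exactly $d$ such factors. Then

$$\Gamma(P_{\mathcal W^\perp}+rP_{\mathcal W})=\sum_{d\ge0}r^d\,\Pi_d,\qquad -1\le r\le1.\tag{7}$$

Identify $\mathcal W^\perp\oplus(\ell^2\otimes\mathcal W)$ with $\ell^2$. For a unit vector $\theta\in\ell^2$, define the isometry $J_\theta(u+w)=u+\theta\otimes w$, where $u\in\mathcal W^\perp$ and $w\in\mathcal W$. We have $J_\theta^\top J_{\theta'}=P_{\mathcal W^\perp}+\langle\theta,\theta'\rangle P_{\mathcal W}$. Lemma 6 and Eq. 7 therefore give

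$$K(J_\theta z,J_{\theta'}z')=\sum_{d\ge0}\langle\theta,\theta'\rangle^d\,\langle\Pi_d\psi(z),\Pi_d\psi(z')\rangle.\tag{8}$$

**Lemma 7.** *Let $\nu(z)=\inf_{\mathcal W}\|(I-\Pi_1)\psi(z)\|^2$. Then $\frac34\nu(z)\le\delta_K(z)\le3\nu(z)$.*

*Proof.* The number $1+2(-\frac12)^d$ vanishes for $d=1$ and otherwise lies in $[\frac34,3]$. So it suffices to show

$$\delta_K(z)=\inf_{\mathcal W}\sum_{d\ge0}\big(1+2(-\tfrac12)^d\big)\|\Pi_d\psi(z)\|^2.\tag{9}$$

Let $\theta_1,\theta_2,\theta_3$ be unit vectors with pairwise inner products $-\frac12$. For any $\mathcal W$, the points $J_{\theta_i}z$ are exchangeable, and an orthogonal map takes the first to $z$. By Eq. 8, their value in Eq. 3 is the sum in Eq. 9.

Conversely, let $(\Theta_i,a)_{i\le3}$ be an exchangeable triple starting at $z$, and let $\bar\Theta$ be the mean of the $\Theta_i$. Then $\bar\Theta^\top\Theta_1=\bar\Theta^\top\bar\Theta=A$, where $A=(G+2C)/3$. Hence $\mathcal W=\operatorname{range}(\Theta_1-\bar\Theta)$ is orthogonal to the range of $\bar\Theta$. For this $\mathcal W$,

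$$(J_{\theta_1}\Theta_1)^\top(J_{\theta_2}\Theta_1)=A-\tfrac12(G-A)=C.$$

The triple $(J_{\theta_i}z)_i$ thus has the same kernel values as the given one. □

### A.2 The upper bound

Let $\epsilon>\eta(1)$. Choose $K$ and a path satisfying Eq. 4 with $\delta_K(z_1)<\epsilon$, and write $\psi_t=\psi(z_t)$. By Lemma 7, some $\mathcal W$ has $\|(I-\Pi_1)\psi_1\|^2\le4\epsilon/3$. Eq. 4 gives $\|\psi_t-t\psi_1\|^2\le4\epsilon$. Therefore, for all $t$,

$$\|(I-\Pi_1)\psi_t\|^2\le(2+2/\sqrt3)^2\epsilon\le10\epsilon.$$

Put $r=\langle\theta,\theta'\rangle$. By Eq. 8 and the Cauchy–Schwarz inequality,

$$\big|K(J_\theta z_s,J_{\theta'}z_t)-rK(z_s,z_t)\big|=\Big|\sum_{d\ne1}(r^d-r)\langle\Pi_d\psi_s,\Pi_d\psi_t\rangle\Big|\le20\epsilon.$$

Consequently,

$$\big|K(J_\theta z_s,J_{\theta'}z_t)-\langle s\theta,t\theta'\rangle\big|\le21\epsilon.\tag{10}$$

Now let $\kappa$ be a kernel on $\mathcal X$ with $\kappa(x,x)\le1$, and let $0<\gamma<1$. The kernel $(1-\gamma)\kappa+\gamma$ is within $2\gamma$ of $\kappa$. Its canonical feature map is a continuous map $f$ into a separable Hilbert space, which we embed in $\ell^2$, and $\sqrt\gamma\le\|f(x)\|\le1$. The map

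$$g(x)=J_{f(x)/\|f(x)\|}\;z_{\|f(x)\|}$$

is continuous, so Eq. 10 gives $\operatorname{err}(\kappa)\le21\epsilon+2\gamma$. Letting $\gamma\to0$ and $\epsilon\to\eta(1)$ proves $\Delta(1)\le21\eta(1)$.

### A.3 The lower bound

We need two lemmas. The first finds inputs on which an arbitrary feature map is symmetric. Put $N=k+1$.

**Lemma 8.** *Let $g=(\Theta,a):S^{D_0-1}\to\mathcal Z$ be continuous, and let $Z$ and $W$ be the even and odd parts of $\Theta$. There are orthonormal $x_1,\dots,x_N$ such that*

$$a(x_i)=a(-x_i),\qquad Z(x_j)^\top W(x_i)=0\ \ (\text{all }i,j),\qquad W(x_j)^\top W(x_i)=0\ \ (i\ne j).$$

*Proof.* We use the Borsuk–Ulam theorem for products of spheres (Fadell & Husseini, 1988; Ramos, 1996) in the following form. Let $F_\alpha$ be finitely many continuous real functions on $(S^{D-1})^N$, where $F_\alpha$ is odd in the variables indexed by a set $S_\alpha$ and even in the others. They have a common zero if

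$$\prod_\alpha\sum_{i\in S_\alpha}t_i\ne0\quad\text{in}\quad\mathbb F_2[t_1,\dots,t_N]/(t_1^D,\dots,t_N^D).$$

(The functions form a section of a sum of line bundles over $(\mathbb{RP}^{D-1})^N$, and this product is its top Stiefel–Whitney class.)

For each $i$, the entries of $a(x_i)-a(-x_i)$ and of $Z(x_j)^\top W(x_i)$, $j\le N$, are $p+Nk^2$ functions with $S_\alpha=\{i\}$. For each $i<j$, the function $x_i^\top x_j$ and the entries of $W(x_j)^\top W(x_i)$ are $k^2+1$ functions with $S_\alpha=\{i,j\}$. The product is

$$\prod_it_i^{\,p+Nk^2}\prod_{i<j}(t_i+t_j)^{k^2+1}.$$

This polynomial is nonzero, and its degree in each variable is $p+Nk^2+(N-1)(k^2+1)=D_0-1$. It therefore remains nonzero in the quotient. □

The second lemma limits the number of orthogonal subspaces over which the nonlinear part of one feature vector can spread.

**Lemma 9.** *Let $\mathcal W=\mathcal W_1\oplus\dots\oplus\mathcal W_N$ be an orthogonal sum, and let $P_i$ project onto $\mathfrak F(\mathcal W^\perp\oplus\mathcal W_i)$. Let $E\subset\mathcal W$ have dimension at most $k$. If $\zeta\in\mathfrak F(\mathcal W^\perp\oplus E)$ and $\Pi_0\zeta=\Pi_1\zeta=0$, then*

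$$\sum_i\|P_i\zeta\|\le\sqrt k\,\|\zeta\|.$$

*Proof.* On $E$, put $A_i=P_EP_{\mathcal W_i}P_E$ and $\tau_i=\|A_i\|$. The $A_i$ are positive semidefinite and sum to the identity. Thus $\tau_i\le1$ and $\sum_i\tau_i\le\sum_i\operatorname{tr}A_i\le k$.

Each $P_i$ preserves the blocks. Let $\zeta_B$ be the component of $\zeta$ in a block $B$ with $d\ge2$ factors in $\mathcal W$. These factors lie in $E$. Letting the operators below act on them only, we have

$$\|P_i\zeta_B\|^2=\langle\zeta_B,A_i^{\otimes d}\zeta_B\rangle\le\tau_i\,\langle\zeta_B,(A_i\otimes I^{\otimes(d-1)})\zeta_B\rangle.$$

Summing over $B$ gives $\|P_i\zeta\|^2\le\tau_ib_i$, where $b_i\ge0$ and $\sum_ib_i=\|\zeta\|^2$. The Cauchy–Schwarz inequality finishes the proof. □

*Proof of the first inequality in Eq. 5.* Let $K\in\mathcal K$, and let $g$ be a continuous map on the unit ball of $\mathbb R^{D_0}$ with $|K(g(x),g(y))-x^\top y|\le\epsilon$ for all $x,y$. Write $\xi(x)=\psi(g(x))$. Expanding the square shows that, for points $y_j$ in the ball,

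$$\sum_jc_jy_j=0\quad\Longrightarrow\quad\Big\|\sum_jc_j\xi(y_j)\Big\|\le\sqrt\epsilon\sum_j|c_j|.\tag{11}$$

Take $x_1,\dots,x_N$ from Lemma 8. The spaces $\mathcal W_i=\operatorname{range}W(x_i)$ are mutually orthogonal. Let $\mathcal W$ be their sum, and use it to define the $\Pi_d$. Every $Z(x_i)$ has range in $\mathcal W^\perp$, so Lemma 6 gives $\xi(x_i)\in\mathfrak F(\mathcal W^\perp\oplus\mathcal W_i)$.

We first bound the part of degree zero. The reflection $P_{\mathcal W^\perp}-P_{\mathcal W}$ takes $g(x_i)$ to $g(-x_i)$. By Eq. 7, $\Pi_0\xi(x_i)=\Pi_0\xi(-x_i)$. By Eq. 11, $\|\xi(x_i)+\xi(-x_i)\|\le2\sqrt\epsilon$. Hence

$$\|\Pi_0\xi(x_i)\|^2\le\epsilon\quad\text{for all }i.\tag{12}$$

Next let $Q=\sum_{d\ge2}\Pi_d$, $\zeta_i=Q\xi(x_i)$ and $m=\min_i\|\zeta_i\|$. We claim that $m\le2N\sqrt\epsilon$, and we may assume $m>0$. We have $P_i\zeta_i=\zeta_i$. The $\zeta_i$ are mutually orthogonal, because within each block their $\mathcal W$-factors lie in different spaces $\mathcal W_i$. Set

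$$c_i=\frac m{\|\zeta_i\|}\le1,\qquad v=\sum_ic_ix_i,\qquad x=\frac v{\|v\|},\qquad\zeta=\|v\|\,Q\xi(x).$$

Since $\|v\|\le\sum_ic_i\le N$, Eq. 11 gives

$$\Big\|\zeta-\sum_ic_i\zeta_i\Big\|\le2N\sqrt\epsilon.\tag{13}$$

The space $E=P_{\mathcal W}\operatorname{range}\Theta(x)$ has dimension at most $k$. By Lemma 6, $\xi(x)$ lies in $\mathfrak F(\mathcal W^\perp\oplus E)$, and $Q$ preserves this space. Lemma 9 therefore applies to $\zeta$ and yields

$$\Big\langle\zeta,\sum_ic_i\zeta_i\Big\rangle\le m\sum_i\|P_i\zeta\|\le m\sqrt k\,\|\zeta\|.$$

It follows that

$$\Big\|\zeta-\sum_ic_i\zeta_i\Big\|^2\ge\|\zeta\|^2-2m\sqrt k\,\|\zeta\|+Nm^2\ge(N-k)m^2=m^2.$$

Together with Eq. 13, this proves the claim.

Choose $i$ with $\|\zeta_i\|=m$. Lemma 7 and Eq. 12 give

$$\delta_K(g(x_i))\le3(\epsilon+4N^2\epsilon)\le15N^2\epsilon.$$

The path $z_t=g(tx_i)$ satisfies $|K(z_s,z_t)-st|\le\epsilon$. Hence $\eta(1)\le15(k+1)^2\epsilon$. Taking the infimum over $K$ and $g$ completes the proof of Theorem 1. □

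## B GATED AND COMPOSITIONAL KERNELS

*Proof of Corollary 2.* The gate takes the same value at all points of an exchangeable triple, so gating does not change $\rho$. With or without the gate, Eq. 4 implies

$$\epsilon\ge\delta_K(z_1)\ge(1+2\rho)K(z_1,z_1)\ge(1+2\rho)(\lambda-\epsilon).$$

Since $\rho\le1$, we get $\eta(\lambda)\ge(1+2\rho)\lambda/4$.

For the gated family, fix $z$ with $K(z,z)>0$ and move only the gate, along $b_t=t\sqrt{\lambda/K(z,z)}$. The kernel on this path is exactly $\lambda st$, and the defect at its endpoint is $\lambda\delta_K(z)/K(z,z)$. Thus $\eta(\lambda)\le(1+2\rho)\lambda$, which is also true for $\mathcal K=\{0\}$. Now apply Eq. 5. □

*Proof of Corollary 3.* By Corollary 2, there is $\alpha\in[0,\frac12)$ such that every member $K$ of every $\mathcal K_i$ satisfies

$$-\alpha K(z,z)\le K(z,z')\le K(z,z)$$

on all exchangeable triples. These inequalities hold for nonnegative constants and pass to nonnegative linear combinations. They also pass to products, since $[-\alpha,1]$ is closed under multiplication. The family of polynomials therefore has $\rho\ge-\alpha>-\frac12$, and Corollary 2 applies. □

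## C THE TEST DIMENSION

*Proof of Proposition 4.* The example stores a dense sequence of targets in distant regions of the latent space. Maiorov & Pinkus (1999) used this device for activation functions.

Let $\iota(\Theta,a)=(\Theta^\top\Theta,a)\in\mathbb R^q$. On the open cone $\Omega=\{(G,a):G\succ0\}$, the map $\iota$ has the continuous right inverse $(G,a)\mapsto(G^{1/2},a)$. Choose translates $B_j\subset\Omega$ of $[0,1]^q$ at mutual distances at least $3$, and a uniformly dense sequence $(\kappa_j)$ of kernels on $[0,1]^q$. Let $\chi_j=\max(0,1-\operatorname{dist}(\cdot,B_j))$. Let $\pi_j$ be the nearest-point map to $B_j$, followed by the translation back to $[0,1]^q$. The locally finite sum

$$K_0(u,v)=\sum_j\chi_j(u)\chi_j(v)\,\kappa_j(\pi_ju,\pi_jv)$$

is a kernel, and $K(z,z')=K_0(\iota z,\iota z')$ has type $(k,p)$.

Translating the cube to $B_j$ and applying the right inverse of $\iota$ reproduces $\kappa_j$ exactly. Any compact $\mathcal X\subset\mathbb R^q$ can be moved into the cube by an invertible affine map. Any kernel on $\mathcal X$ is a uniform limit of finite sums $\sum_if_i(x_1)f_i(x_2)$, obtained by truncating its canonical feature map, and the $f_i$ extend continuously to the cube. So every kernel on $\mathcal X$ has error zero.

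For any continuous $g:S^q\to\mathcal Z$, however, the Borsuk–Ulam theorem gives $x$ with $\iota g(x)=\iota g(-x)$. The deep kernel then takes the same value at $(x,x)$ and $(x,-x)$, where the dot product is $1$ and $-1$. Its error is at least $1$.

Now consider type $(1,0)$, where $K(z,z)$ and $\delta_K(z)$ depend only on $\|z\|$. Suppose that $|K(g(x),g(y))-x^\top y|\le\epsilon$ on the unit disc. It suffices to find a unit vector $x_*$ with $\delta_K(g(x_*))\le9\epsilon$, since we can then use the path $g(tx_*)$. If $\epsilon\ge\frac12$, any unit vector works, because $\delta_K(z)\le3K(z,z)$.

Let $\epsilon<\frac12$. The variance $K(g(x),g(x))$ is at most $\epsilon$ at the origin and at least $1-\epsilon$ on the circle. So $\|g(0)\|$ lies outside the compact interval $\{\|g(x)\|:\|x\|=1\}$. Let $r_*=\|g(x_*)\|$ be the endpoint of this interval nearest to $\|g(0)\|$. By the intermediate value theorem, every radius of the disc contains a point $y$ with $\|g(y)\|=r_*$. Comparing the variances at $y$ and $x_*$ gives $\|y\|^2\ge1-2\epsilon$.

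Take three such points on radii $120^\circ$ apart. The sum of their images has nonnegative squared norm, so two of the points, $y$ and $y'$, satisfy $\langle g(y),g(y')\rangle\ge-r_*^2/2$. Their images therefore belong to an exchangeable triple, and

$$\delta_K(g(x_*))=\delta_K(g(y))\le(1+\epsilon)+2\big(-\tfrac12(1-2\epsilon)+\epsilon\big)=5\epsilon.\qquad\square$$

## D ADDITIVE BASE KERNELS

*Proof of Proposition 5.* Suppose the sums are universal. Let $v=(i)_{-n\le i\le n}$, and let $P$ project onto $v^\perp$. On the domain $\{-n,\dots,n\}$, there are sums $\sum_jM_j$ of matrices of the stated form that converge to $vv^\top$. Then $\sum_j\operatorname{tr}(PM_j)\to0$, while $\sum_j\operatorname{tr}M_j\to\|v\|^2$. We can therefore select a nonzero summand $M$ from each sum so that $\operatorname{tr}(PM)/\operatorname{tr}M\to0$. Since $M\succeq0$, this forces $\|v\|^2M/\operatorname{tr}M\to vv^\top$.

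Conversely, assume the matrix condition. As in Appendix A, the $g_j$ may be arbitrary continuous maps. Every kernel is a uniform limit of finite sums of rank-one kernels, so it suffices to approximate $st$ on $[-1,1]$.

Fix $n$, and choose $c$, $K$ and points $u_i$ with $|cK(u_i,u_j)-ij/n^2|\le1/n$. Let $B$ bound $|cK|$ on pairs of points of the polygonal path through $u_{-n},\dots,u_n$. Divide each interval $[i/n,(i+1)/n]$ into $T$ equal pieces. On this interval, let $g_j$ equal $u_i$ before the $j$th piece, equal $u_{i+1}$ after it, and interpolate linearly on it. Each $g_j$ is continuous on $[-1,1]$.

For each $s$, all but at most one index $j$ have $g_j(s)=u_i$ for some $i$ with $|i/n-s|\le1/n$. Hence

$$\Big|\frac1T\sum_{j=1}^TcK(g_j(s),g_j(t))-st\Big|\le\frac3n+\frac{2(B+1)}T.$$

Letting first $T$ and then $n$ tend to infinity finishes the proof. □
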